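# The Depth–Dimension Trade-off for Graph Reconstructability

Claude

*Autonomous unpublished manuscript*

## A Proofs

### A.1 Notations

Table 1: Notation.

| symbol | description | symbol | description |
|---|---|---|---|
| $n$ | bound on the number of nodes | $D$ | bound on the degree |
| $\alpha$ | bound on the arboricity | $T$ | number of layers |
| $\mathbf x_i$ | random feature of node $i$ | $\mathbf h_i\in\mathbb R^d$ | embedding of node $i$ |
| $N(i)$ | neighbors of $i$ | $\delta$ | bound on $\lvert\mathbf x_i^\top\mathbf x_j\rvert$ for $i\ne j$ |
| $K$ | $\min\{D,\ \alpha(n/\alpha)^{1/T}\}$ | $c,C$ | positive absolute constants |

Throughout, $1\le\alpha\le D\le n$ and $n\ge2$. The class $\mathcal G(n,\alpha,D)$ consists of the graphs with at most $n$ nodes and maximum degree at most $D$ whose edges can be covered by $\alpha$ forests. In such a graph, every node set $U$ spans at most $\alpha|U|$ edges.

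### A.2 Summary of Theoretical Results

We use the criterion of the source paper [S, Proposition 1]. Embeddings *reconstruct* a graph if

$$\mathbf h_i^\top\mathbf h_j>\mathbf h_i^\top\mathbf h_l\qquad\text{whenever } j\in N(i),\ l\notin N(i)\cup\{i\}.\tag{R}$$

Theorem 3 and Corollary 1 of [S] state that a GRNN layer with aggregation weights $\mathbf w$ and nearly orthogonal random features (NORF) achieves (R) in dimension $O(\|\mathbf w\|_1^4\log n)$. For unit weights this is $O(D^4\log n)$. We determine the best dimension at each depth, up to one logarithmic factor, over all message-passing networks.

Let $d^*$ be the least $d$ for which some $T$-layer network reconstructs each graph in $\mathcal G(n,\alpha,D)$ with probability at least $1-n^{-5}$. Put

$$\Lambda=\begin{cases}D^2&\text{if }T=1\text{ and }\alpha\ge2,\\ \alpha K=\min\{\alpha D,\ \alpha^2(n/\alpha)^{1/T}\}&\text{otherwise.}\end{cases}$$

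**Main Theorem.** *For all parameters, $d^*\le C\Lambda\log n$. If $\Lambda\ge C\alpha^2$, or if $C\le\alpha\le n^{1/4}$, then*

$$c\,\frac{\Lambda\log n}{\log\Lambda}\ \le\ d^*\ \le\ C\Lambda\log n .$$

*If $\Lambda\ge C\alpha^2$, the optimum among channel-wise networks (Definition 2, with $B$ a large absolute constant) is $\Theta(\Lambda\log n)$.*

Theorem 2 gives the upper bound, and Theorems 3–5 give the lower bounds.

Table 2: Embedding dimension. The lower bounds hold in the ranges of the Main Theorem.

| | sufficient | necessary |
|---|---|---|
| [S], GIN or unit-weight GRNN | $O(D^4\log n)$ | |
| [S], GCN | $O(D^2\log n)$ | |
| $T=1$, $\alpha\ge2$ | $O(D^2\log n)$ | $\Omega(D^2\log n/\log D)$ |
| $T\ge2$ | $O(\alpha K\log n)$ | $\Omega(\alpha K\log n/\log(\alpha K))$ |
| $T\ge\log_2n$ | $O(\alpha^2\log n)$ | $\Omega(\alpha^2\log n/\log\alpha)$, for any embedding |

For example, on graphs of arboricity three and unrestricted degree, the optimum is $n^2$ with one layer and $n^{1/T}$ with $T\ge2$ layers, up to a factor $O(\log n)$.

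The paper [S] also suggests that suitable weights make $O(\log n)$ dimensions enough for every graph. Its calculation takes the contribution of an edge to be $2(1+\epsilon)$, whereas for general weights it is $(1+\epsilon)(w_i+w_j)$. Theorem 4 shows that no choice of weights gives that conclusion. Corollary 1 recovers it for bounded arboricity, at logarithmic depth.

### A.3 Detailed Discussions

**Definition 1.** *A $T$-layer network starts from independent, identically distributed node features. In each layer, every node applies `AGGREGATE` to the multiset of its neighbors' states, and then applies `COMBINE` to the result and its own state. The final state is $\mathbf h_i\in\mathbb R^d$. The feature distribution and the measurable update maps may depend on $n,\alpha,D,T$, but not on the input graph.*

As in the universal-MLP convention of [S], hidden widths are unrestricted. The output at $i$ depends only on the features within distance $T$ of $i$, and on the edges with an endpoint within distance $T-1$.

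**Definition 2.** *A network is channel-wise with constant $B$ if, on each graph of the class, the $d$ columns of its output matrix are independent and identically distributed, and each entry $\xi$ satisfies $0<E\xi^8\le B(\operatorname{Var}\xi)^4<\infty$.*

An example is a GCN, GIN or GRNN layer with standard Gaussian features, feature-independent weights, and output map $\mathrm{ReLU}(\mathbf W\,\cdot)$ with $\mathbf W$ orthogonal.

Call a $\Delta$-regular graph $H$ an *expander* if all its adjacency eigenvalues except the first have absolute value at most $2\sqrt\Delta$. For fixed $\Delta\ge3$ and $g$, expanders of girth greater than $g$ exist for every sufficiently large even number $N$ of vertices. Indeed, a random $\Delta$-regular graph is an expander with probability $1-o(1)$ (Friedman, 2008), and it has girth greater than $g$ with probability bounded away from zero (Bollobás, 1980).

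Put $\lambda=2/\sqrt\Delta$. For vectors $(g_a)_{a\in V(H)}$ in a Hilbert space, with average $\bar g$, diagonalizing the adjacency matrix gives

$$\bigl|E_{aa'\in E(H)}\langle g_a,g_{a'}\rangle-\|\bar g\|^2\bigr|\le\lambda\,E_a\|g_a\|^2.\tag{1}$$

The *blow-up* $H[b]$ replaces each vertex by an independent *block* of $b$ nodes and each edge by a complete bipartite graph. Distinct nodes of one block are *twins*.

### A.4 Proof of Proposition 1

We begin with the peeling procedure of Barenboim & Elkin (2010). Set $k=\min\{D,\,2\alpha(n/(2\alpha))^{1/T}\}$, so that $\alpha\le K\le k\le2K$.

**Proposition 1.** *Within $T$ layers, each node $i$ can select a set $S_i\subseteq N(i)$ with $|S_i|\le k$, such that every edge $ij$ has $j\in S_i$ or $i\in S_j$.*

*Proof.* Let $V_1=V$ and $V_{t+1}=\{i\in V_t:|N(i)\cap V_t|>k\}$. If $k=D$, then $V_2$ is empty. Otherwise, counting edges gives $k|V_{t+1}|\le2\alpha|V_t|$, so

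$$|V_T|\le n(2\alpha/k)^{T-1}=k.$$

In both cases $V_{T+1}$ is empty.

Let $S_i=N(i)\cap V_t$, where $t$ is the last index with $i\in V_t$. Then $|S_i|\le k$, and each edge is selected by an endpoint that leaves first. Membership in $V_t$ is known after $t-1$ layers, so $S_i$ is known after $t\le T$ layers. □

### A.5 Proof of Theorem 1

**Theorem 1.** *Suppose that the features are unit vectors and $\delta<1/(16k)$. Then the GRNN aggregation*

$$\mathbf h_i=\mathbf x_i+\frac1{3k}\sum_{j\in S_i}\mathbf x_j$$

*satisfies (R). In particular, $\delta<1/(64\alpha)$ suffices when $T\ge\log_2n$.*

*Proof.* The coefficients in $\mathbf h_i$ sum to at most $4/3$. Thus $\mathbf h_i^\top\mathbf h_j$ is within $16\delta/9$ of its value for orthonormal features. That value is at least $1/(3k)$ for a linked pair. For an unlinked pair it is $|S_i\cap S_j|/(9k^2)\le1/(9k)$. The gap $2/(9k)$ exceeds $32\delta/9$. Finally, $T\ge\log_2n$ gives $k\le4\alpha$. □

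With uniform spherical features, Theorem 1 gives dimension $O(K^2\log n)$. The next construction replaces one factor $K$ by $\alpha$. It cancels the contribution of common neighbors without adding a layer.

### A.6 Proof of Theorem 2

**Theorem 2.** *There is a $T$-layer network with $d\le C\Lambda\log n$ that reconstructs each graph in $\mathcal G(n,\alpha,D)$ with probability at least $1-n^{-5}$. It is channel-wise with an absolute constant, and one threshold separates all linked pairs from all unlinked pairs.*

*Proof.* First let $T\ge2$. For $j\notin N(i)\cup\{i\}$, put $c_{ij}=|S_i\cap N(j)|$. Let $P_i$ be the set of such $j$ with $c_{ij}\ge2\alpha$. The sum $m_i=\sum_{j\in P_i}c_{ij}$ counts the edges between the disjoint sets $S_i$ and $P_i$. Hence $m_i\le\alpha(k+|P_i|)\le\alpha k+m_i/2$, which gives

$$m_i\le2\alpha k.\tag{2}$$

Give each node a uniform identifier in $[0,1]$. For each of the $d$ channels, also give it two independent uniform signs $x_i,x_i'$. With $w=1/(4\sqrt{\alpha k})$, define the channel value

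$$\xi_i=x_i+w\sum_{v\in S_i}x_v+w\sum_{j\in P_i}\sqrt{c_{ij}}\;y_{ij},\qquad y_{ij}=\frac{x_ix_j'-x_i'x_j}{\sqrt2}.$$

Let $\mathbf h_i$ be the vector of the $d$ channel values, divided by $\sqrt d$.

This is computable in $T$ layers. In parallel with Proposition 1, each node records its neighbors' features in the first layer and forwards that list in the second. The identifiers are almost surely distinct. So once $i$ knows $S_i$, it can compute every term of $\xi_i$.

The variables $x_v$ and $y_{ij}$ for $i<j$ are orthonormal, and $y_{ji}=-y_{ij}$. If $i$ and $j$ are linked, they share no $y$-variable, so $E[\xi_i\xi_j]\ge w$. If they are unlinked,

$$E[\xi_i\xi_j]=w^2\Bigl(|S_i\cap S_j|-\sqrt{c_{ij}c_{ji}}\;\mathbf 1[j\in P_i,\ i\in P_j]\Bigr).$$

We have $|S_i\cap S_j|\le\min(c_{ij},c_{ji})$. If $|S_i\cap S_j|\ge2\alpha$, the indicator therefore equals one and the expectation is nonpositive. Otherwise the expectation is at most $2\alpha w^2\le w/2$, because $k\ge\alpha$.

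By (2), $|\xi_i|$ is at most $1$ plus the absolute values of three Rademacher sums whose coefficient vectors have Euclidean norm at most one. So $\xi_i$ has bounded sub-Gaussian norm. Its variance is at least one, and the network is channel-wise. The products $\xi_i\xi_j$ have bounded sub-exponential norm, so Bernstein's inequality gives

$$P\bigl(|\mathbf h_i^\top\mathbf h_j-E[\xi_i\xi_j]|\ge w/4\bigr)\le2e^{-cdw^2}.$$

A union bound over pairs proves the claim, with threshold $3w/4$ and $d=O(\alpha k\log n)$.

Now let $T=1$. If $\alpha=1$, two nodes have at most one common neighbor, so every $P_i$ is empty and the second layer is not needed. If $\alpha\ge2$, run the construction with $D$ in place of $\alpha$. Again every $P_i$ is empty, and $d=O(D^2\log n)$. □

### A.7 Proof of Proposition 2

Criterion (R) allows each node its own norm and its own threshold, on arbitrarily different scales. The following normalization deals with this freedom. Here and in A.8, expectations are uniform averages over indices.

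**Proposition 2.** *Let $(u_i,s_i)\in\mathbb R^m\times\mathbb R$ be a finite family, and put $M_{ij}=u_i^\top u_j-s_is_j$. Suppose that every $M_{ii}$ is nonzero. For each $R\ge1$, there are $z_i\in\mathbb R^m$ and $\sigma_i\in[-1,1]$ such that*

1. *$Q_{ij}=z_i^\top z_j-\sigma_i\sigma_j$ satisfies $Q_{ij}M_{ij}\ge0$ for all $i,j$;*
2. *$R(1-\sigma_i^2)\le\|z_i\|^2\le R$ for all $i$;*
3. *$E_i[\sigma_iz_i]=0$.*

*Proof.* Define

$$\rho_i=\sqrt{s_i^2+\max(M_{ii},0)/R},\qquad z_i=u_i/\rho_i,\qquad\sigma_i=s_i/\rho_i.$$

Then $\rho_i^2\ge|M_{ii}|/R>0$, and property 1 holds. If $M_{ii}>0$, then $\|z_i\|^2=\sigma_i^2+R(1-\sigma_i^2)$. If $M_{ii}<0$, then $\sigma_i^2=1$ and $\|z_i\|\le1$. So property 2 holds too.

For a unit vector $e$ and $t\in\mathbb R$, a *boost* replaces $(e^\top u_i,s_i)$ by

$$(e^\top u_i\cosh t+s_i\sinh t,\ \ s_i\cosh t+e^\top u_i\sinh t)$$

and fixes the part of $u_i$ orthogonal to $e$. Boosts preserve $M$. Hence $\Phi=E_i\log\rho_i^2$ is bounded below on the families reachable by finitely many boosts. At every point along a boost,

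$$\Phi'=2e^\top E_i[\sigma_iz_i],\qquad \Phi''\le2E_i\bigl[(e^\top z_i)^2+\sigma_i^2\bigr]\le2(R+1).$$

Write $v=E_i[\sigma_iz_i]$. If $v\ne0$, the boost with $e=v/\|v\|$ and $t=-\|v\|/(R+1)$ decreases $\Phi$ by at least $\|v\|^2/(R+1)$. Therefore $v\to0$ along any sequence of reachable families on which $\Phi$ tends to its infimum. The vectors $(z_i,\sigma_i)$ are bounded, so a subsequence converges. Its limit has all three properties. □

### A.8 Proof of Proposition 3

Given embeddings of a graph without isolated nodes, put $\theta_i=\min_{j\in N(i)}\mathbf h_i^\top\mathbf h_j$. Call an ordered pair $(i,l)$, possibly with $i=l$, *bad* if $\mathbf h_i^\top\mathbf h_l\ge(\theta_i+\theta_l)/2$.

**Proposition 3.** *Let $H$ be a $\Delta$-regular expander on $N$ vertices with $\Delta\ge10^9$, and put $R=b\sqrt\Delta/1000$. Suppose that embeddings of $H[b]$ in $\mathbb R^d$ have at most $\zeta(Nb)^2$ bad pairs, of which at most $\zeta Nb^2$ are pairs of twins. If $2\zeta\le R^{-(2r+1)}$ for an integer $r\ge1$, then $d\ge rR^2/12$.*

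*Proof.* The hypotheses give $R^2\ge1000$ and $R\zeta\le1/2000$. For a small $\kappa>0$, set

$$u_i=\bigl(\mathbf h_i,\ (1-\theta_i)/2,\ \kappa\bigr)\in\mathbb R^{d+2},\qquad s_i=(1+\theta_i)/2.$$

Then $M_{ij}=\mathbf h_i^\top\mathbf h_j-(\theta_i+\theta_j)/2+\kappa^2$. If $\kappa$ is small enough, this is positive on edges, negative on pairs that are not bad, and nonzero on the diagonal. Apply Proposition 2. The resulting $Q_{ij}$ is nonnegative on edges and nonpositive on pairs that are not bad. Moreover, $Q_{ii}\le R$ and $Q_{ij}\le2R$ always.

*Step 1: most $\sigma_i$ are small.* Put $g_i=(z_i,\sigma_iz_i)$ and $f_i=(\sigma_i,\sigma_i^2)$. Then $\|f_i\|^2\le2$ and

$$g_i^\top g_j-f_i^\top f_j=(1+\sigma_i\sigma_j)Q_{ij},\qquad 0\le1+\sigma_i\sigma_j\le2.\tag{3}$$

Write $g_a,f_a$ for the averages over block $a$, and $\bar g,\bar f$ for the averages over all nodes. Averaging (3) between adjacent blocks gives $g_a^\top g_{a'}\ge f_a^\top f_{a'}$. Averaging it within blocks gives

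$$E_a\|g_a\|^2\le2+2R/b+4R\zeta.$$

Property 3 gives

$$\|\bar g\|^2-\|\bar f\|^2=E_{i,j}Q_{ij}-(E_i\sigma_i^2)^2\le2R\zeta-(E_i\sigma_i^2)^2.$$

Applying (1) to both $g$ and $f$, we obtain

$$0\le E_{aa'\in E(H)}\bigl[g_a^\top g_{a'}-f_a^\top f_{a'}\bigr]\le2R\zeta-(E_i\sigma_i^2)^2+\lambda\,(4+2R/b+4R\zeta).$$

Since $2\lambda R/b=0.004$ and $\lambda<10^{-4}$, it follows that $(E_i\sigma_i^2)^2\le0.006<1/64$. By Markov's inequality, $U=\{i:\sigma_i^2\le1/2\}$ contains at least three quarters of the nodes.

*Step 2: the dimension.* Choose $i,j$ independently and uniformly from $U$. Put $\hat z_i=z_i/\|z_i\|$ and $X=\hat z_i^\top\hat z_j$. On $U$ we have $\|z_i\|^2\ge R/2$. Unless the pair is bad, $z_i^\top z_j\le\sigma_i\sigma_j\le1/2$. Thus

$$P(X>1/R)\le2\zeta\le R^{-(2r+1)},$$

and $E\max(X,0)^{2r+1}\le2R^{-(2r+1)}$. The odd moment $EX^{2r+1}=\|E\hat z_i^{\otimes(2r+1)}\|^2$ is nonnegative. Hence $E|X|^{2r+1}\le4R^{-(2r+1)}$, and so $EX^{2r}\le4R^{-2r}$.

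On the other hand, $EX^{2r}$ is the squared Frobenius norm of $E[\hat z_i^{\otimes r}(\hat z_i^{\otimes r})^\top]$. This matrix has trace one and is supported on the symmetric tensors, a space of dimension $\binom{d+1+r}{r}$. Therefore

$$\frac{R^{2r}}4\le\binom{d+1+r}{r}\le\Bigl(\frac{e(d+1+r)}r\Bigr)^r.$$

This gives $d\ge rR^2/11-2r\ge rR^2/12$. □

### A.9 Proof of Proposition 4

The graph $H[b]$ need not belong to $\mathcal G(n,\alpha,D)$. However, the three nodes in one instance of (R) cannot detect this.

**Proposition 4.** *Let $\Delta_1\ge10^9$ be an integer, and suppose that $\Lambda\ge36\Delta_1^2\alpha^2$. There are integers $b\ge1$ and $\Delta\ge\Delta_1$ with*

$$\Lambda/(144\Delta_1)\le b^2\Delta\le\Lambda$$

*for which the following holds. Let $H$ be $\Delta$-regular of girth greater than $n$. For each edge $ij$ and node $l$ of $H[b]$, some graph in $\mathcal G(n,\alpha,D)$ contains $i,j,l$ with the same adjacencies among them, and gives the same joint law of $(\mathbf h_i,\mathbf h_j,\mathbf h_l)$ under every $T$-layer network.*

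*Proof.* If $T\ge2$ or $\alpha=1$, take $b=\alpha$ and $\Delta=\lfloor K/(6\alpha)\rfloor$. The radius-$T$ balls of $H$ around the three blocks contain at most $6\Delta^T\le n/\alpha$ vertices in total, so they induce a forest $F$. The graph $F[\alpha]$ has at most $n$ nodes and degree at most $\alpha\Delta\le D$.

Orient the edges of $F[\alpha]$ toward the roots of $F$. This orientation is acyclic and has out-degree at most $\alpha$. Taking one outgoing edge per node at a time splits the edges into $\alpha$ forests. The three outputs are computed from the same data in $F[\alpha]$ as in $H[b]$.

If $T=1$ and $\alpha\ge2$, take $\Delta=\Delta_1$ and $b=\lfloor D/(6\Delta_1)\rfloor$. Keep only the edges that meet $\{i,j,l\}$, together with their endpoints. This preserves the three outputs and leaves at most $3(b\Delta+1)\le D\le n$ nodes. Since $H[b]$ has no triangles, the edges meeting $\{i,j\}$ form a tree. The remaining edges form a star, so the arboricity is at most two.

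In both cases, the bounds on $\Delta$ and $b^2\Delta$ follow from the definitions. □

### A.10 Proof of Theorem 3

**Theorem 3.** *If $\Lambda\ge C\alpha^2$, then $d^*\ge c\Lambda\log n/\log\Lambda$.*

*Proof.* Apply Proposition 4 with $\Delta_1=10^9$, and put $L=b^2\Delta\le\Lambda\le n^2$. Take a network that attains $d^*$. Run it on $H[b]$, where $H$ is an expander of girth greater than $n$ on $N$ vertices. By Proposition 4, each single inequality in (R) fails with probability at most $n^{-5}$.

If distinct unlinked nodes $i,l$ form a bad pair, then $\mathbf h_i^\top\mathbf h_l\ge\min(\theta_i,\theta_l)$. So one of $2b\Delta$ inequalities in (R) fails, which has probability at most $2Ln^{-5}$. For large $N$, the equal or linked pairs make up a fraction at most $Ln^{-5}$ of all pairs.

The two normalized counts in Proposition 3 thus have expected sum at most $\zeta=5Ln^{-5}$. Fix an outcome in which both are at most $\zeta$.

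Let $x=5\log n/\log L\ge5/2$ and $r=\lfloor x-3/2\rfloor\ge\max(1,x/4)$. Since $R=\sqrt L/1000$,

$$2\zeta R^{2r+1}\le n^{-5}L^{r+3/2}\le1.$$

Proposition 3 gives $d^*\ge cL\log n/\log L$, and $c\Lambda\le L\le\Lambda$. □

### A.11 Proof of Theorem 4

**Theorem 4.** *If $C\le\alpha\le n^{1/4}$, there is a graph with at most $n$ nodes and maximum degree at most $\alpha$ for which every embedding satisfying (R), however it is computed, has $d\ge c\alpha^2\log n/\log\alpha$.*

*Proof.* Take $\Delta=10^9$ and $b=\lfloor\alpha/\Delta\rfloor$, and let $N$ be the largest even integer at most $n/b$. For large $C$, there is a $\Delta$-regular expander $H$ on $N$ vertices. The graph $H[b]$ has between $n/2$ and $n$ nodes, and degree at most $\alpha$.

Under (R), only equal or linked pairs can be bad. We may therefore take $\zeta=4\alpha/n$. Here $c\alpha\le R\le\alpha/2$. Choose

$$r=\Bigl\lfloor\frac{\log n}{2\log\alpha}\Bigr\rfloor-1\ \ge\ \max\Bigl(1,\frac{\log n}{6\log\alpha}\Bigr).$$

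Then $2\zeta R^{2r+1}\le\alpha^{2r+2}/n\le1$, and Proposition 3 applies. □

This graph belongs to $\mathcal G(n,\alpha,D)$. It supplies the lower bound of the Main Theorem in the remaining case, $\alpha^2\le\Lambda<C\alpha^2$.

### A.12 Proof of Theorem 5

**Theorem 5.** *For each $B$ there are $c_B,C_B>0$ with the following property. Suppose that $\Lambda\ge C_B\alpha^2$, and that a $T$-layer network, channel-wise with constant $B$, reconstructs each graph in $\mathcal G(n,\alpha,D)$ with probability at least $1-n^{-5}$. Then $d\ge c_B\Lambda\log n$.*

*Proof.* Apply Proposition 4 with $\Delta_1$ large in terms of $B$, and put $L=b^2\Delta$. Then $n\ge\sqrt\Lambda$ is also large. Run the network on $H[b]$ as in A.10.

Let $\xi_i$ be the first output coordinate at $i$. By the girth assumption, all $\xi_i$ have the same law. Rescale the outputs so that its variance is one. Likewise, all linked pairs have the same covariance $\gamma$, and all twins have the same covariance $\tau$. Put $\tau=0$ if $b=1$. Neither number depends on $N$.

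Apply (1) in $L^2$ to the block averages of $\xi_i-E\xi_i$. Blocks at distance greater than $2T$ are independent, so the overall average tends to zero as $N\to\infty$. Hence

$$\gamma\le\lambda\bigl(1/b+\max(\tau,0)\bigr).\tag{4}$$

For a triple $i,j,l$ as in (R), Proposition 4 shows that $\mathbf h_i^\top(\mathbf h_j-\mathbf h_l)$ is a sum of $d$ independent copies of $Z=\xi_i(\xi_j-\xi_l)$. This sum is nonpositive with probability at most $n^{-5}$.

Suppose that $\tau>\gamma+1/b$, which forces $b\ge2$. Take $l$ to be a twin of $i$. Then $EZ<-1/b$ and $\operatorname{Var}Z\le4\sqrt B$. By Cantelli's inequality, the sum is negative with probability at least $1/(1+4\sqrt B\,b^2)>n^{-5}$, a contradiction. Thus $\tau\le\gamma+1/b$, and (4) gives

$$\gamma\le4\lambda/b=8/\sqrt L.$$

Now take $l$ so far from $i$ and $j$ that $\xi_l$ is independent of $(\xi_i,\xi_j)$. Then $EZ=\gamma$, $\operatorname{Var}Z\ge E\xi_i^2\ge1$, and $EZ^4\le16B$. A sum $Y$ of $m\ge1$ independent copies of $Z-\gamma$ has $EY^2\ge m$ and $EY^4=O_B(m^2)$. By Hölder's inequality,

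$$E\max(-Y,0)=\tfrac12E|Y|\ge\frac{(EY^2)^{3/2}}{2(EY^4)^{1/2}}=\Omega_B(\sqrt m).$$

The Paley–Zygmund inequality then gives a constant $a=a(B)\in(0,1/2]$ with $P(Y\le-a\sqrt m)\ge a$.

Put $m_0=\lfloor a^2L/64\rfloor$, which is at least one for large $\Delta_1$. For $m\le m_0$ we have $m\gamma\le a\sqrt m$. Split the channels into $\lceil d/m_0\rceil$ groups of size at most $m_0$. Independently, each group has a nonpositive sum with probability at least $a$. Therefore $a^{\lceil d/m_0\rceil}\le n^{-5}$, which gives $d\ge c_B\Lambda\log n$. □

### A.13 Proof of Corollary 1

**Corollary 1.** *Fix $\alpha\ge1$ and leave the degree unrestricted. The depth needed to reconstruct graphs of arboricity at most $\alpha$ in dimension $O(\log n)$ is $\Theta(\log n)$, even if the required success probability is only $1/2$. The same holds for planar graphs.*

*Proof.* Sufficiency follows from Theorem 2 with $T=\lceil\log_2n\rceil$. Planar graphs have arboricity at most three.

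For necessity, put $n'=\lfloor n^{1/6}\rfloor$. Take $(n')^5$ disjoint copies of any forest with at most $n'$ nodes. The network fails on these copies independently, and succeeds on all of them with probability at least $1/2$. So it fails on one copy with probability at most $(n')^{-5}$.

Apply Theorem 3 to $\mathcal G(n',1,n')$, for which $\Lambda=(n')^{1/T}$. If $d=O(\log n)$, then either $\Lambda<C$ or $\Lambda/\log\Lambda=O(1)$. In both cases $\Lambda$ is bounded, so $T=\Omega(\log n)$. □

### A.14 Proof of Corollary 2

The denominator $\log\Lambda$ cannot be removed from the Main Theorem in general.

**Corollary 2.** *Fix $0<\varepsilon\le1/4$. If $n$ is large, $n^\varepsilon\le\alpha\le n^{1/4}$ and $T\ge\log_2n$, then $d^*=\Theta_\varepsilon(\alpha^2)$.*

*Proof.* Theorem 4 gives the lower bound. For the upper bound, we use the codes of Kautz & Singleton (1964). Let $s=\lceil7/\varepsilon\rceil$, and take a prime $q$ with $64\alpha s<q\le128\alpha s$. Each node draws a uniform polynomial of degree at most $s$ over $\mathbb F_q$. Its feature is the normalized indicator vector of the graph of that polynomial, in $\mathbb R^{q^2}$.

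There are at least $n^7$ such polynomials, so the draws are distinct with probability at least $1-n^{-5}$. In that event $\delta\le s/q<1/(64\alpha)$, and Theorem 1 applies. □

## B Discussion

### B.1 Geometric Representations of Graphs

Frankl & Maehara (1988) obtain dimension $O(D^2\log n)$ by factoring a shifted adjacency matrix and projecting at random. Their bound depends on the least eigenvalue, so it also gives $O(\alpha D\log n)$, through a global computation. Eaton & Rödl (1996) bound set representations in terms of degree and density, and storing out-neighbors is the labeling idea of Kannan, Naor & Rudich (1992). Theorem 1 adapts these ideas, and we do not claim the mere existence of $O(\alpha^2\log n)$-dimensional embeddings as new. The new upper bound is the one at each given depth, obtained from the cancellation in Theorem 2.

For inner product thresholds, Reiterman, Rödl & Šiňajová (1989) prove lower bounds of $n/15$ for most graphs and $\Omega(\log n/\log\log n)$ for some cubic graphs. Bilu & Linial (2005), Altschuler & Tikhomirov (2025), and Snoeck, Bergam & Verma (2025) prove lower bounds for distance thresholds, using expansion among other tools. These bounds are not quadratic in the degree and do not involve depth. Planar graphs have global inner product representations in dimension four (Kang et al., 2011), so the obstruction in Corollary 1 comes entirely from locality.

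### B.2 Message Passing and Locality

Sato et al. (2021) and Loukas (2020) relate GNNs to distributed algorithms. Exchanging trees for graphs of large girth goes back to Linial (1992). Backhausz, Szegedy & Virág (2015) prove spectral bounds on the correlations of local rules on trees, and (4) is a version of such a bound for blow-ups.

Proposition 2 is in the spirit of the conformal centering used by Spielman & Teng (2007) and the normalization of Forster (2002). Step 2 of Proposition 3 is a one-sided form of the tensor-power argument of Welch (1974) and Alon (2003).

### B.3 Scope

All results concern criterion (R) and the dimension of the output. Decoders with two vectors per node, or with indefinite forms, can use fewer dimensions (Chanpuriya et al., 2020; Lee, Zhang & Kondor, 2024). The network of Theorem 2 forwards neighbor lists, so its hidden states can be wide. The messages in Theorem 1 contain only a feature and a peeling level.

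For unrestricted networks, the exact logarithmic factor remains undetermined in general. We prove no matching lower bound when $\Lambda<C\alpha^2$ and $\alpha$ lies outside $[C,n^{1/4}]$.
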